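\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of a Parallelizable Eigenbasis Algorithm\\ for Johnson Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abascal, Bah, Banuelos, Uminsky and Vasquez showed that an orthogonal eigenbasis of the Johnson graph $J(n,k)$ can be generated exactly, without iteration, in time $O\bigl(k^2\binom nk^2\bigr)$. They also showed that with unlimited processors, both the basis and the projections of a vector onto the eigenspaces take time $O(n)$. We give a short, self-contained proof of these results for the same basis and in the same model, where an exact arithmetic operation has unit cost. On $\{0,1\}^n$ each basis function factors into linear terms. This factorization reduces orthogonality to exchanging two coordinates, and it also gives the algorithm, whose serial time is $O\bigl(\binom nk^2\bigr)$.
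\end{abstract}

\section{Introduction}
Two $k$-element subsets of $[n]=\{1,\dots,n\}$ are adjacent in the Johnson graph $J(n,k)$ when one is obtained from the other by exchanging a single element. Write $N=\binom nk$ for the number of vertices. In this paper we construct an orthogonal basis of integer eigenvectors of $J(n,k)$ in serial time $O(N^2)$ (Theorem~\ref{serial}). Given unlimited processors, we construct the basis, and the projections of a given vector onto all eigenspaces, in time $O(n)$ (Theorems~\ref{parallel} and~\ref{parproj}). Arithmetic is exact, and an arithmetic operation, comparison or memory access counts as one step. We assume $1\le k\le n/2$ throughout. Nothing is lost by this, since complementation identifies $J(n,k)$ with $J(n,n-k)$ and $J(n,0)$ is a single vertex.

The eigenspaces of $J(n,k)$ appear in coding theory \cite{delsarte} and in Diaconis's spectral analysis of data \cite{diaconis}. Fast methods for projecting onto them were given by Maslen, Orrison and Rockmore \cite{mor} and by Iglesias and Natale \cite{in}.

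The basis we use is the Gelfand--Tsetlin basis. It was described explicitly by Vershik and Tsilevich \cite{vt}, Srinivasan \cite{srinivasan} and Filmus \cite{filmus}, and we take Filmus's definition. Abascal, Bah, Banuelos, Uminsky and Vasquez \cite{abbuv} proved the serial bound $O(k^2N^2)$ and the two parallel bounds. They find a product formula for the coefficients of Filmus's polynomials, pass from coefficients to values by inclusion matrices, and rely on \cite{filmus} for the fact that the output is an orthogonal eigenbasis.

Our starting point is that their product also gives the \emph{value} of the polynomial at every point of $\{0,1\}^n$. It is not new that the entries of this basis are products. One sees this by unwinding Srinivasan's recursion, or the classical genealogical construction of spin eigenfunctions \cite[Chapter~2]{pauncz}. Our contribution is to obtain the factorization directly, by summing over one index, and then to use it to prove orthogonality in a few lines. The proofs below use no result from the papers cited.

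\section{An Orthogonal Basis in Product Form}
We identify a subset of $[n]$ with its indicator vector $x\in\{0,1\}^n$, and we write $s_j(x)=x_1+\dots+x_j$ and $x_T=\prod_{t\in T}x_t$. Inner products are sums over the $N$ vertices. The terminology is that of \cite{filmus}.

\begin{definition}
A set $B=\{b_1<\dots<b_d\}\subseteq[n]$ is a \emph{top set} if $b_i\ge 2i$ for every $i$. We write $A\prec B$ if $A=(a_1,\dots,a_d)$ is a sequence of distinct elements of $[n]\setminus B$ with $a_i<b_i$ for every $i$. For a top set $B$, put
\[
\chi_{A,B}=\prod_{i=1}^d(x_{a_i}-x_{b_i}),\qquad \chi_B=\sum_{A\prec B}\chi_{A,B}.
\]
In particular, $\chi_\emptyset=1$.
\end{definition}

Once $a_1,\dots,a_{i-1}$ are chosen, $a_i$ may be any element of $[b_i-1]$ outside the $i-1$ earlier pairs $\{a_j,b_j\}$. This leaves $b_i-2i+1$ choices, so the top sets are exactly the sets $B$ for which some $A\prec B$ exists. Note that $\chi_B$ is a linear combination of monomials $x_T$ with $|T|=d$.

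\subsection{Example for $J(4,2)$}
Table~\ref{example} lists the six functions $\chi_B$. Each of the last two rows is an earlier row multiplied entrywise by $x_1+x_2+x_3-1-x_4$. For instance,
\[
\chi_{\{3,4\}}=(x_1-x_3)(x_2-x_4)+(x_2-x_3)(x_1-x_4)
\]
agrees on $\{0,1\}^4$ with $(x_1+x_2-2x_3)(x_1+x_2+x_3-1-x_4)$, although the two polynomials are different.

\begin{table}[ht]
\centering
\begin{tabular}{c|rrrrrr|r}
$B$ & 1100 & 1010 & 1001 & 0110 & 0101 & 0011 & eigenvalue\\ \hline
$\emptyset$ & $1$ & $1$ & $1$ & $1$ & $1$ & $1$ & $4$\\
$\{2\}$ & $0$ & $1$ & $1$ & $-1$ & $-1$ & $0$ & $0$\\
$\{3\}$ & $2$ & $-1$ & $1$ & $-1$ & $1$ & $-2$ & $0$\\
$\{4\}$ & $2$ & $2$ & $-2$ & $2$ & $-2$ & $-2$ & $0$\\
$\{2,4\}$ & $0$ & $1$ & $-1$ & $-1$ & $1$ & $0$ & $-2$\\
$\{3,4\}$ & $2$ & $-1$ & $-1$ & $-1$ & $-1$ & $2$ & $-2$
\end{tabular}
\caption{Values of $\chi_B$ on the vertices of $J(4,2)$.}
\label{example}
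\end{table}

\subsection{Values of $\chi_B$}
\begin{theorem}\label{product}
For every top set $B=\{b_1<\dots<b_d\}$ and every $x\in\{0,1\}^n$,
\[
\chi_B(x)=\prod_{i=1}^d \ell_{i,b_i}(x),\qquad\text{where}\quad
\ell_{i,b}(x)=s_{b-1}(x)-(i-1)-(b-2i+1)\,x_b .
\]
\end{theorem}
\begin{proof}
We induct on $d$, the case $d=0$ being trivial. Let $b=b_d$ and $B'=B\setminus\{b\}$. Then
\[
\chi_B(x)=\sum_{A\prec B'}\chi_{A,B'}(x)\sum_a (x_a-x_b),
\]
where $a$ runs over the $b-2d+1$ elements of $[b-1]$ outside the pairs $\{a_j,b_j\}$, $j<d$. If $\chi_{A,B'}(x)\neq0$, then $x$ has exactly one $1$ in each of these $d-1$ pairs. Hence $\sum_a x_a=s_{b-1}(x)-(d-1)$, and the inner sum is $\ell_{d,b}(x)$. This does not depend on $A$, so $\chi_B(x)=\chi_{B'}(x)\,\ell_{d,b}(x)$.
\end{proof}

\subsection{Orthogonality and Eigenvalues}
\begin{theorem}\label{orth}
If $B$ and $C$ are distinct top sets, then $\langle\chi_B,\chi_C\rangle=0$.
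\end{theorem}
\begin{proof}
Let $m$ be the least element that lies in just one of the two sets, say in $B$. Then $B_0=B\cap[m]$ has more elements than $C_0=C\cap[m]$. A factor $\ell_{i,b}$ with $b>m$ depends on $x_1,\dots,x_m$ only through their sum. So by Theorem~\ref{product}, on $\{0,1\}^n$ we have
\[
\chi_B\,\chi_C=\chi_{B_0}\,\chi_{C_0}\,g
\]
with $g$ symmetric in $x_1,\dots,x_m$. The right side is a linear combination of terms $\chi_{A,B_0}\,x_T\,g$ with $A\prec B_0$ and $|T|=|C_0|$. In each term, $T$ is too small to meet all of the $|B_0|$ disjoint pairs $\{a_i,b_i\}\subseteq[m]$. Exchanging the two coordinates of a pair that $T$ misses permutes the vertices, negates $\chi_{A,B_0}$, and fixes $x_T$ and $g$. Hence each term sums to zero over the vertices.
\end{proof}

The eigenvalues come from the standard device of removing an element and then adding one. Let $J$ be the adjacency matrix of $J(n,k)$.

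\begin{theorem}\label{eigen}
If $B$ is a top set of size $d$, then $J\chi_B=\lambda_d\chi_B$, where $\lambda_d=(k-d)(n-k-d)-d$.
\end{theorem}
\begin{proof}
For every $S\subseteq[n]$,
\[
\sum_{u\in S}\chi_B(S-u)=(|S|-d)\,\chi_B(S),\qquad
\sum_{v\notin S}\chi_B(S+v)=(n-|S|-d)\,\chi_B(S).
\]
The first identity holds for each monomial $x_T$ with $|T|=d$: both sides are $|S|-d$ if $T\subseteq S$, and $0$ otherwise. The second is the first applied to the complement of $S$, because complementation multiplies $\chi_B$ by $(-1)^d$. For a vertex $S$ they give
\[
\sum_{u\in S}\ \sum_{v\notin S-u}\chi_B(S-u+v)=(k-d)(n-k+1-d)\,\chi_B(S).
\]
The left side counts each neighbor of $S$ once and $S$ itself $k$ times. Subtracting $k\chi_B(S)$ gives the result.
\end{proof}

It remains to count the top sets, which is the classical ballot problem.

\begin{lemma}\label{count}
If $0\le 2j\le m+1$, then $[m]$ contains exactly $\binom mj$ top sets of size at most $j$.
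\end{lemma}
\begin{proof}
We induct on $m+j$, the case $j=0$ being trivial. If $m=2j-1$, no top set in $[m]$ has size $j$, so the count is $\binom m{j-1}=\binom mj$. If $m\ge2j$, then $\binom{m-1}j$ of the sets omit $m$. The others arise by appending $m$ to any of the $\binom{m-1}{j-1}$ top sets in $[m-1]$ of size at most $j-1$.
\end{proof}

\begin{theorem}\label{basis}
The functions $\chi_B$, for top sets $B$ with $|B|\le k$, form an orthogonal eigenbasis of $J(n,k)$. For $0\le d\le k$, those with $|B|=d$ span the eigenspace $M_d$ of $\lambda_d$.
\end{theorem}
\begin{proof}
Let $|B|=d\le k$ and choose $A\prec B$. Since $d\le k\le n-d$, some vertex $S$ contains $B$ and avoids $A$. At $S$, every term of the sum defining $\chi_B$ is $0$ or $(-1)^d$, and the term $\chi_{A,B}$ is not $0$. So $\chi_B(S)\ne0$. By Theorems~\ref{orth} and~\ref{eigen} and Lemma~\ref{count}, we have $N$ nonzero orthogonal eigenvectors. Their eigenvalues are distinct for distinct $d$, since $\lambda_d-\lambda_{d+1}=n-2d>0$ for $d<k$.
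\end{proof}

\section{The Algorithm}
By Theorem~\ref{product}, appending an element to $B$ multiplies $\chi_B$ by one linear factor. Algorithm~\ref{alg} does this recursively. We set $\max\emptyset=0$.

\begin{algorithm}[H]
\caption{Generate the eigenbasis. The first call has $B=\emptyset$ and $v$ equal to the all-ones vector.}
\label{alg}
\begin{algorithmic}[1]
\Procedure{Extend}{$B,v$}
  \State \textbf{output} $(B,v)$
  \If{$|B|<k$}
    \For{$b=\max(1+\max B,\ 2|B|+2),\dots,n$}
      \State $w(x)\gets v(x)\,\ell_{|B|+1,\,b}(x)$ for every vertex $x$
      \State \Call{Extend}{$B\cup\{b\},\,w$}
    \EndFor
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Enumerating Vertices and Top Sets}\label{number}
We number the vertices by Pascal's rule. Among the $j$-subsets of $[m]$, the $\binom{m-1}j$ that omit $m$ come first. To find vertex number $r$, start with $(m,j)=(n,k)$ and repeat the following step until $j=0$. If $r>\binom{m-1}j$, record $m$, subtract $\binom{m-1}j$ from $r$, and decrease $j$ by one. In either case, then decrease $m$ by one.

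By the proof of Lemma~\ref{count}, the same procedure numbers the top sets of size at most $k$, provided we decrease $j$ by one before any step at which $m=2j-1$. Given columns $0,\dots,k$ of Pascal's triangle, either procedure takes $O(n)$ steps.

\subsection{Proof of Correctness}
\begin{theorem}\label{serial}
Algorithm~\ref{alg} outputs the basis of Theorem~\ref{basis} in time $O(N^2)$.
\end{theorem}
\begin{proof}
The loop runs over exactly those $b>\max B$ for which $B\cup\{b\}$ is a top set. So each of the $N$ top sets of size at most $k$ is reached once, and $v=\chi_B$ by Theorem~\ref{product}. Before the first call, we tabulate the binomial coefficients, the vertices and their partial sums $s_j(x)$. This takes time $O(nN)$, and $n\le N$. After that each value $\ell_{i,b}(x)$ takes constant time, so each of the $N$ vectors takes time $O(N)$.
\end{proof}

\section{Computational Complexity}
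The bound of Theorem~\ref{serial} is a constant number of steps per entry of the output table, and it implies the bound $O(k^2N^2)$ of \cite{abbuv}.

\subsection{Runtime of Projection}
The paper \cite{abbuv} also bounds the serial time for computing all projections of a vector $f$, by $O\bigl(k^3N+k\binom n{k-1}^2\bigr)$. For completeness we recall why $O(k^2N)$ steps suffice, which is the bound of \cite{mor}. By Theorem~\ref{basis}, the projection onto $M_d$ is the polynomial $\prod_{e\ne d}(J-\lambda_e)/(\lambda_d-\lambda_e)$ in $J$, where $0\le e\le k$. Expanding all these polynomials takes $O(k^3)$ steps.

The double sum in the proof of Theorem~\ref{eigen} applies $J$ to any vector in two passes over the $kN$ pairs $(S,S-u)$. These pairs are tabulated once, in $O(k)$ steps each, using the fact that $\{r_1<\dots<r_j\}$ has number $1+\sum_i\binom{r_i-1}{i}$. So $f,Jf,\dots,J^kf$ and the $k+1$ required combinations of them take time $O(k^2N)$.

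\subsection{Comparison with Earlier Proofs}
For $|x|=d$, the factors in Theorem~\ref{product} are those of \cite[Theorem~5 and Algorithm~1]{abbuv}. Having the formula at every $x$ removes the separate analysis of signs and magnitudes of coefficients, the inclusion matrices, and the estimates of their cost.

The main saving is in Theorem~\ref{orth}. Filmus proves orthogonality, for all permutation-invariant measures, by an involution on graphs made of paths and cycles, defined through a nested sequence of intervals. Srinivasan's elementary proof builds chains of vectors across all levels of the Boolean lattice, and carries the ratios of their norms through an induction on $n$. In Rao's exposition \cite[Section~3]{rao}, that proof consists of a commutation relation, a norm formula, a lemma that lifting preserves orthogonality, and two further inductions. A third route diagonalizes the Jucys--Murphy elements, as in \cite{dlr}.

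Theorem~\ref{orth} needs no norms, lifting or operators. Cancellation by a single transposition is a standard step, and Filmus uses it to symmetrize $\chi_B$. It suffices here because Theorem~\ref{product} splits off the elements beyond $m$ as a symmetric factor.

\section{Parallelization}
We now allow unlimited processors with a shared memory that they may read concurrently. A processor can start another in one step. Since $N\le2^n$, any number $N^{O(1)}$ of numbered processors can be started in time $O(n)$ by repeated doubling. Likewise, $N$ numbers can be summed in time $O(n)$ by repeated pairing.

\begin{theorem}\label{parallel}
The basis of Theorem~\ref{basis} can be generated in parallel time $O(n)$.
\end{theorem}
\begin{proof}
Compute Pascal's triangle one row at a time, in $O(n)$ rounds. Then start one processor for each of the $N^2$ entries of the table. Each processor finds its top set $B$ and its vertex $x$ as in Section~\ref{number}, computes the partial sums of $x$, and multiplies the at most $k$ factors of Theorem~\ref{product}. This takes $O(n)$ steps.
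\end{proof}

\begin{theorem}\label{parproj}
Given a real vector $f$ indexed by the vertices, its projections onto $M_0,\dots,M_k$ can all be computed in parallel time $O(n)$.
\end{theorem}
\begin{proof}
Generate the basis by Theorem~\ref{parallel}. By Theorem~\ref{basis},
\[
\operatorname{proj}(f,M_d)(x)=\sum_{|B|=d}\frac{\langle f,\chi_B\rangle}{\langle\chi_B,\chi_B\rangle}\,\chi_B(x).
\]
Compute all the inner products simultaneously, and then all the outer sums simultaneously. Each sum has at most $N$ terms, so both stages take time $O(n)$.
\end{proof}

\end{document}
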